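\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}

\title{An Elementary Convergence Proof for Gaussian Distillation\\
using Exact Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian distillation compresses an ensemble of $n$ teacher models by fitting a
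deep latent factor (DLF) model to their predictions at $m$ fixed design points.
Park, Lee, Shin, Ohn and Kim obtained a Hellinger convergence rate for this
method from bracketing entropy, neural network approximation theory and a
general theorem on sieve maximum likelihood. We give a short proof that needs
none of these tools. The student network eventually reproduces the true
distribution at the design points exactly, and every Gaussian distribution whose
likelihood is at least that of the truth is close to the truth, by a triangle
inequality. The proof gives more than the original theorem: for all large $n$,
the squared Hellinger risk is at most $8m(m+2)/n$, with no assumption on
smoothness or eigenvalue decay.
\end{abstract}

\section{Introduction}

An ensemble of deep neural networks (DNNs) expresses uncertainty through the
disagreement of its members, but it is expensive to store and evaluate. Park et
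al.~\cite{park} proposed to regard the members as draws from a Gaussian process
and to learn its mean and covariance with a single student DNN. The method is
called \emph{Gaussian distillation}.

Their main theorem \cite[Theorem G.2]{park} is a convergence rate for the
maximum likelihood estimator (MLE) over a growing class of sparse DNNs, as the
number of teachers increases and the design points stay fixed. Its proof, the
only one we know of, treats the problem as a nonparametric one. It has to
control both the complexity of the network class and its ability to approximate
functions on the whole input space.

We show that both tasks can be avoided. The likelihood and the loss depend on a
network only through one Gaussian distribution on $\R^m$, and this remains so
however large the network is. The paper makes three contributions.
\begin{itemize}
\item We prove the theorem of \cite{park} from two elementary lemmas. Only
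linear algebra and textbook facts about Gaussian distributions are used.
\item The same proof improves the rate to $n^{-1/2}$ and removes the smoothness
and eigenvalue assumptions. The bound of \cite{park} at a new input also follows.
\item We identify the lower bounds on the network width and the truncation level
that the theorem requires. These are implicit in \cite{park}. Our proof works
whenever they hold, and the statement is false if either is relaxed.
\end{itemize}

\section{Preliminaries}

\subsection{Gaussian distillation}

The DLF model is the random function
$\mu_\theta(\cdot)+\Phi_\theta(\cdot)^\top\boldsymbol{Z}$, where
$\boldsymbol{Z}\sim\cN(\boldsymbol{0},\I_q)$ and $(\mu_\theta,\Phi_\theta)$ are
the $q+1$ outputs of a student DNN. Each teacher is evaluated at the design
points, and the resulting vector is modeled as a draw from the DLF model plus
independent Gaussian noise. The parameter $\theta$ is chosen by maximum
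likelihood over a class $\Theta_n$, called the sieve.

\subsection{Review of related arguments}

\subsubsection{Sieve maximum likelihood}

The proof in \cite{park} follows Chae et al.~\cite{chae}. It converts covers of
the network class into Hellinger brackets of Gaussian densities and inserts the
covering bound of Schmidt-Hieber \cite{sh}. It then bounds the Kullback--Leibler
(KL) approximation error using the approximation theorem of \cite{sh}, and
constructs a second network to bound the KL variation. The rate follows from a
theorem of Wong and Shen \cite{ws}.

\subsubsection{Exponential families and interpolation}

Our ingredients have well-known origins. In an exponential family, the average
log-likelihood equals a constant minus the KL divergence from the unrestricted
MLE. This is Hoeffding's formula \cite{hoeffding,efron}. Its Gaussian case
underlies covariance structure analysis \cite{joreskog}, where comparing the
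discrepancy of the fitted model with that of the true model is a standard route
to consistency \cite{shapiro}. Lemma~\ref{lem:lik} is a quantitative form of
that comparison.

The first layer of our network is the triangular interpolation construction of
Zhang et al.~\cite[Theorem 1]{zhang}. Using additional layers to keep weights
small is also standard; see \cite[Proposition A.2]{bos} and
\cite[Proposition H.4]{ou}. We prove the versions of these facts that we need.

\section{The Proposed Approach}

The proof has two steps. First, the true distribution $p_*$ at the design points
is specified by finitely many numbers, and a network can interpolate them. Thus
the sieve eventually contains $p_*$, and the MLE $\hat p$ has likelihood at
least that of $p_*$. Second, let $\tilde p$ be the Gaussian density with the
sample mean and covariance. The likelihood inequality says precisely that
$\KL(\tilde p\|\hat p)\le\KL(\tilde p\|p_*)$, so the Hellinger distance
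satisfies
\[
h(\hat p,p_*)\le h(\hat p,\tilde p)+h(\tilde p,p_*)
\le 2\sqrt{\KL(\tilde p\|p_*)}.
\]
The right side is of order $n^{-1/2}$ by a second moment calculation.

\paragraph{Comparison with the original proof}
The first step leaves no approximation error, so neither an eigenfunction
expansion nor an approximation theorem is needed. The bound in the second step
does not involve the sieve, so no covering number, bracket, KL variation or
empirical process inequality is needed.

\section{Theoretical results}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for
the spectral and Frobenius norms, and $\rho(t)=\max\{t,0\}$. For densities $p$
and $p'$, let $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ and
$d_1(p,p')=\int|p-p'|$. We use the standard inequalities
\begin{equation}\label{eq:basic}
h^2(p,p')\le 2,\qquad h^2(p,p')\le\KL(p\|p'),\qquad d_1(p,p')\le 2h(p,p').
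\end{equation}
The second follows from $-\log t\ge 1-t$ with $t=\sqrt{p'/p}$, and the third
from the Cauchy--Schwarz inequality.

\subsection{Problem formulation}

The setting is that of \cite[Appendix G]{park}. Fix a set
$\cD=\{\bx_1,\dots,\bx_m\}\subset[0,1]^d$ of $m$ design points, a mean function
$\mu_*$, a covariance kernel $\Sigma_*$ and a known noise variance
$\sigma_*^2>0$. The observations $\bff_1,\dots,\bff_n\in\R^m$ are independent
with density
\[
p_*=\cN(\bmu_*,\Gamma+\sigma_*^2\I_m),\qquad
\bmu_*=(\mu_*(\bx_u))_{u\le m},\quad
\Gamma=(\Sigma_*(\bx_u,\bx_v))_{u,v\le m}.
\]
The eigenvalues of the kernel are $\lambda_1\ge\lambda_2\ge\cdots$, and
$\phi_{*,j}$ is $\sqrt{\lambda_j}$ times its $j$-th normalized eigenfunction.

The sieve $\Theta_n=\Theta(L_n,r_n,S_n,q_n)$ is built from the sparse ReLU
networks of \cite{sh}. A member of $\Theta(L,r,S,q)$ is a network
\[
\bx\mapsto W_L\,\rho\bigl(W_{L-1}\cdots\rho(W_0\bx+b_1)\cdots+b_L\bigr)
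\]
with $L$ hidden layers of width $r$ and with $q+1$ outputs. All weights and
biases lie in $[-1,1]$, and at most $S$ of them are nonzero. Truncating each
output to $[-B,B]$, for a fixed $B>0$, gives
$(\mu_\theta(\bx),\Phi_\theta(\bx))\in\R\times\R^q$. Let $\bmu_\theta$ have
entries $\mu_\theta(\bx_u)$, let $\bPhi_\theta$ have rows
$\Phi_\theta(\bx_u)^\top$, and put
\[
p_\theta=\cN(\bmu_\theta,\bPhi_\theta\bPhi_\theta^\top+\sigma_*^2\I_m).
\]
The sieve MLE is $\hat p=p_{\hat\theta}$, where $\hat\theta$ is any measurable
maximizer of $\sum_i\log p_\theta(\bff_i)$ over the compact set $\Theta_n$.

Throughout this section the architecture satisfies
\begin{equation}\label{eq:arch}
r_n\ge m\ \text{ for all large }n,
\qquad B\ge\max_{u\le m}|\mu_*(\bx_u)|.
\end{equation}
Lower bounds on $r_n$ and $B$ are not displayed in \cite[Theorem G.2]{park}, but
its proof uses stronger ones. It approximates $\mu_*$ by a truncated output on
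the whole cube, and it invokes \cite[Theorem 5]{sh} for networks whose width is
of order $S_n/\log n\to\infty$. Appendix~\ref{app:nec} shows that neither part
of \eqref{eq:arch} can be relaxed.

\subsection{Results}

\begin{theorem}\label{thm:risk}
If $L_n\to\infty$, $q_n\to\infty$ and $S_n/L_n\to\infty$, then for all
sufficiently large $n$,
\[
\E\,h^2(\hat p,p_*)\le\frac{8m(m+2)}{n}.
\]
\end{theorem}

The main theorem of \cite{park} is a consequence. It is stated there for some
constant $C>0$, and we obtain it for every $C>0$.

\begin{theorem}[{\cite[Theorem G.2]{park}}]\label{thm:main}
Let $\mu_*$ and all $\phi_{*,j}$ lie in the $\beta$-H\"older ball of radius $K$
on $[0,1]^d$. Let $L_n\asymp\log n$ and $r_n,S_n,q_n\lesssim n$, and set
\[
(\epsilon_n^*)^2=q_n\Bigl(\frac{S_n}{\log n}\Bigr)^{-2\beta/d}
+\sum_{j>q_n}\lambda_j^2+S_n\frac{(\log n)^2}{n}.
\]
If $q_n\to\infty$, $\epsilon_n^*q_n\to0$ and $n(\epsilon_n^*)^2\to\infty$, then
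$P_*\bigl(h(\hat p,p_*)>C\epsilon_n^*\bigr)\to0$ for every $C>0$.
\end{theorem}

We also recover the companion result \cite[Theorem G.3]{park}, with the
Lipschitz hypothesis as it appears in Section 3.4 of that paper and in its
proof. For an input $\bx$, let $\bx_{(1)}$ be a nearest design point and put
\[
\hat p_{\bx}=\cN\bigl(\mu_{\hat\theta}(\bx),
\|\Phi_{\hat\theta}(\bx)\|^2+\sigma_*^2\bigr),\qquad
p_{*,\bx}=\cN\bigl(\mu_*(\bx),\Sigma_*(\bx,\bx)+\sigma_*^2\bigr).
\]
For $\bx\in\cD$ these are marginals of $\hat p$ and $p_*$.

\begin{theorem}[Prediction at a new input]\label{thm:new}
Under the assumptions of Theorem~\ref{thm:main}, for every $C>0$,
\[
P_*\Bigl(\max_{\bx\in\cD}d_1(\hat p_{\bx},p_{*,\bx})\le C\epsilon_n^*\Bigr)\to1.
\]
Moreover, whenever the means and variances of $\hat p_{\bx}$ and $p_{*,\bx}$ are
$M$-Lipschitz in $\bx$, every input $\bx$ satisfies
\[
d_1(\hat p_{\bx},p_{*,\bx})\le d_1(\hat p_{\bx_{(1)}},p_{*,\bx_{(1)}})
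+2M(\sigma_*^{-1}+\sigma_*^{-2})\|\bx-\bx_{(1)}\|.
\]
\end{theorem}

\subsection{Auxiliary Lemmas}

The first lemma places the true distribution inside the sieve.

\begin{lemma}\label{lem:net}
There are integers $k$ and $L_0$, depending only on $\cD$, $\bmu_*$, $\Gamma$
and $B$, such that $p_\theta=p_*$ for some $\theta\in\Theta(L,r,S,q)$ whenever
\[
L\ge L_0,\qquad r\ge m,\qquad q\ge km,\qquad S\ge m(2L+d+km).
\]
\end{lemma}

\begin{proof}
Choose $k$ so that the entries of $k^{-1/2}\Gamma^{1/2}$ lie in $[-B,B]$, and
let $\bPhi\in\R^{m\times km}$ consist of $k$ copies of this matrix side by side.
Then $\bPhi\bPhi^\top=\Gamma$, and the entries of $Y=(\bmu_*,\bPhi)^\top$ are
unchanged by truncation. It suffices to build a network whose output at $\bx_u$
is the $u$-th column of $Y$. Unused nodes and outputs receive zero parameters.

\emph{First layer.}
Choose $\ba\in\R^d$ with $\sum_j|a_j|\le1$ that is orthogonal to none of the
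vectors $\bx_u-\bx_v$, $u\ne v$. Label the design points so that
$t_u=\ba^\top\bx_u$ is strictly increasing, and note that $|t_u|\le1$ and
$t_m-t_1\le1$. Let the first layer compute
\[
\bz(\bx)=\bigl(1,\ \rho(\ba^\top\bx-t_1),\ \dots,\
\rho(\ba^\top\bx-t_{m-1})\bigr)^\top .
\]
The matrix $H=(\bz(\bx_1),\dots,\bz(\bx_m))$ is upper triangular with positive
diagonal, hence invertible. The entries of each column are nonnegative and
nonincreasing.

\emph{Other hidden layers.}
These only magnify $\bz$, so that the output weights can be small. Group the $m$
nodes into consecutive pairs, leaving the first, constant node unpaired if $m$
is odd. Each layer maps every pair by
\[
(y,y')\mapsto(y+y',\,y-y')
\]
and adds $1$ to the unpaired node. The map on pairs preserves the condition
$y\ge y'\ge0$, so $\rho$ acts as the identity, and it is $\sqrt2$ times an
orthogonal map. The unpaired node equals $L$ in layer $L$. Hence the last hidden
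layer at $\bx_u$ is $D_L\bz(\bx_u)$ for an invertible block diagonal matrix
$D_L$ with
\[
\|D_L^{-1}\|_2\le\max\{2^{-(L-1)/2},\,1/L\}\to0\qquad(L\to\infty).
\]

\emph{Output layer.}
Take $W_L=YH^{-1}D_L^{-1}$. This gives the required outputs, and its entries lie
in $[-1,1]$ for all large $L$. The number of nonzero parameters is at most
$m(d+1)+2m(L-1)+m(km+1)=m(2L+d+km)$.
\end{proof}

The second lemma does not involve networks.

\begin{lemma}\label{lem:lik}
Let $\bff_1,\dots,\bff_n$ be independent draws from a nondegenerate Gaussian
density $p_*$ on $\R^m$. If a data-dependent nondegenerate Gaussian density
$\hat p$ satisfies $\sum_i\log\hat p(\bff_i)\ge\sum_i\log p_*(\bff_i)$, then
$\E\,h^2(\hat p,p_*)\le 8m(m+2)/n$.
\end{lemma}

\begin{proof}
An invertible affine change of variables preserves Gaussianity, likelihood
ratios and $h$, so we may assume that $p_*=\cN(\boldsymbol{0},\I_m)$. Put
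\[
\bar\bff=\frac1n\sum_{i=1}^n\bff_i,\qquad
V=\frac1n\sum_{i=1}^n(\bff_i-\bar\bff)(\bff_i-\bar\bff)^\top,\qquad
T=\|\bar\bff\|^2+\|V-\I_m\|_F^2 .
\]
We claim that $h^2(\hat p,p_*)\le8T$. If $T>1/4$, this follows from $h^2\le2$.
Otherwise the eigenvalues $s_1,\dots,s_m$ of $V$ are at least $1/2$, and we set
$\tilde p=\cN(\bar\bff,V)$. The logarithm of a Gaussian density $p$ is a
quadratic polynomial, and $\tilde p$ has the same first two moments as the
sample. Therefore
\[
\frac1n\sum_{i=1}^n\log p(\bff_i)=\int\tilde p\log p
=\int\tilde p\log\tilde p-\KL(\tilde p\|p),
\]
and the hypothesis gives
\[
\KL(\tilde p\|\hat p)\le\KL(\tilde p\|p_*)
=\frac12\|\bar\bff\|^2+\frac12\sum_{j=1}^m(s_j-1-\log s_j)\le T.
\]
In the last step we used $\log s\ge1-1/s$, which implies
$s-1-\log s\le(s-1)^2/s\le2(s-1)^2$ for $s\ge1/2$. By \eqref{eq:basic},
$h(\hat p,p_*)\le h(\hat p,\tilde p)+h(\tilde p,p_*)\le2\sqrt T$, and the claim
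follows.

It remains to bound $\E T$. We have $\E\|\bar\bff\|^2=m/n$. The matrix $nV$ is
distributed as $\sum_{i=1}^{n-1}\xi_i\xi_i^\top$ with independent
$\xi_i\sim\cN(\boldsymbol{0},\I_m)$ \cite[Section 3.3]{anderson}, so
\[
\E(V_{uu}-1)^2=\frac{2(n-1)+1}{n^2}\le\frac2n,\qquad
\E V_{uv}^2=\frac{n-1}{n^2}\le\frac1n\quad(u\ne v).
\]
Thus $\E T\le\{m+2m+m(m-1)\}/n=m(m+2)/n$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
For all large $n$, the four conditions of Lemma~\ref{lem:net} hold, so
$p_*=p_\theta$ for some $\theta\in\Theta_n$. The likelihood of $\hat p$ is then
at least that of $p_*$, and Lemma~\ref{lem:lik} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $(S_n/\log n)^{-2\beta/d}\le(\epsilon_n^*)^2\to0$. Since
$L_n\asymp\log n$, both $L_n$ and $S_n/L_n$ diverge. By Theorem~\ref{thm:risk}
and Markov's inequality, for all large $n$,
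\[
P_*\bigl(h(\hat p,p_*)>C\epsilon_n^*\bigr)
\le\frac{8m(m+2)}{C^2\,n(\epsilon_n^*)^2}\to0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:new}]
We argue as in \cite{park}, keeping track of the constant. Passing to marginals
does not increase $d_1$, so
$\max_{\bx\in\cD}d_1(\hat p_{\bx},p_{*,\bx})\le2h(\hat p,p_*)$, and the first
assertion follows from Theorem~\ref{thm:main}.

For $v\ge\sigma_*^2$ and $Z\sim\cN(0,1)$, the derivatives of the density
$\cN(\mu,v)$ in $\mu$ and $v$ have $L^1$ norms
$\E|Z|/\sqrt v\le\sigma_*^{-1}$ and $\E|Z^2-1|/(2v)\le\sigma_*^{-2}$,
respectively. Hence $d_1(\hat p_{\bx},\hat p_{\bx_{(1)}})$ and
$d_1(p_{*,\bx},p_{*,\bx_{(1)}})$ are each at most
$M(\sigma_*^{-1}+\sigma_*^{-2})\|\bx-\bx_{(1)}\|$. The triangle inequality gives
the second assertion.
\end{proof}

\section{Conclusion}

At a fixed design, the convergence of Gaussian distillation follows from exact
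interpolation and a comparison with the sample mean and covariance, and the rate
is parametric. The proof of Theorem~\ref{thm:risk} applies without change when
the noise variance is also estimated, over a compact subset of $(0,\infty)$
containing $\sigma_*^2$. It also applies to any fitted student whose likelihood
reaches that of the truth, whether or not it is a global maximizer.

Two questions remain. First, our result, like that of \cite{park}, keeps $\cD$
fixed, and the sample size from which it applies depends on $\cD$ and $p_*$.
When $m$ is large relative to $n$, smoothness and eigenvalue decay should
matter. Second, neither proof shows that the EM algorithm used in practice
reaches the required likelihood.

\appendix
\section{Necessity of the architecture conditions}\label{app:nec}

This appendix is not used in the proofs above. It shows that \eqref{eq:arch} is
required by the statement of Theorem~\ref{thm:main} itself.

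\begin{proposition}
Fix $\cD$ and $B,K,\beta,\sigma_*>0$.
\begin{enumerate}
\item[(i)] If $|\mu_*(\bx_u)|>B$ for some $u$, then $h(p_\theta,p_*)$ is bounded
away from zero over all networks.
\item[(ii)] There is a finite-rank kernel which, with $\mu_*=0$, satisfies the
smoothness assumption of Theorem~\ref{thm:main} and for which $h(p_\theta,p_*)$
is bounded away from zero over all networks of width less than $m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $h(p_\theta,p_*)\to0$ along a sequence of networks. The
distributions then converge weakly. Since they are Gaussian,
$\bmu_\theta\to\bmu_*$ and $\bPhi_\theta\bPhi_\theta^\top\to\Gamma$. In case (i)
this contradicts $|\mu_\theta(\bx_u)|\le B$.

For (ii), take smooth functions $g_1,\dots,g_m$ with disjoint supports and
$g_u(\bx_u)=1$, and let $\Sigma_*(\bx,\bx')=c^2\sum_u g_u(\bx)g_u(\bx')$. Its
nonzero scaled eigenfunctions can be taken to be the functions $cg_u$, which lie
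in the H\"older ball for a sufficiently small $c\in(0,B)$. Here
$\Gamma=c^2\I_m$, so eventually every row of $\bPhi_\theta$ has norm less than
$B$, and no entry of $\bPhi_\theta$ has been truncated. The rows are then the
images of the last hidden layer under one linear map, so $\bPhi_\theta$ has rank
less than $m$. The singular matrices $\bPhi_\theta\bPhi_\theta^\top$ cannot
converge to $c^2\I_m$.
\end{proof}

For a finite-rank kernel, the choices $L_n=q_n=\lceil\log n\rceil$ and
$S_n=\lceil\sqrt n\rceil$ satisfy the growth conditions of
Theorem~\ref{thm:main}, with $\epsilon_n^*\to0$. Its conclusion therefore fails
in case (i), and it fails in case (ii) as soon as $r_n<m$ for infinitely many
$n$.

\end{document}
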